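# Centerpoints in multivariate regression and the effective number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with $k$ covariates and $m$ responses, every distribution is shown to have a deepest fit, of tangent depth at least $1/(km+1)$. No condition on the design is needed. Up to an absolute constant factor, $k$ can moreover be replaced in this bound by $\kappa+\log 2m$. Here $\kappa\le k$ measures, through dimension and relative entropy, how far the covariates are from spherical symmetry. For nondegenerate elliptical covariates and arbitrary responses, some fit therefore has depth at least $c/(m\log 2m)$, however large $k$ is. An example with Gaussian covariates shows that no bound free of $k$ can be better by more than a factor of order $\log\log m$.

## 1. Introduction and outline

Rousseeuw and Hubert (1999) introduced regression depth. They conjectured that with $k$ covariates and one response, some fit always has depth at least $1/(k+1)$, a value that data on the moment curve show to be the best possible. Amenta, Bern, Eppstein and Teng (2000) proved the conjecture for finite samples, and Mizera (2002, Theorem 3.3) for all distributions. Further proofs and Tverberg-type refinements are due to Karasev (2008), Schnider and Soberón (2023) and Lopez and Soberón (2026).

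For $m$ responses, Mizera (2002, Theorem 3.4) obtained the bound $1/(km+1)$ under the condition that the covariates do not concentrate on hyperplanes. He left open whether this condition can be dropped and whether a deepest fit always exists. Karasev and Matschke (2014) proved the same bound for the larger depth of Bern and Eppstein (2002). Without general position, however, their flat may be vertical, in which case it is not a fit. For the statistical use of Mizera's depth, see Gao (2020).

We first answer both of Mizera's questions affirmatively. Our main result, Theorem 2.2, then improves the bound itself. All the bounds above decay with the number of covariates. We show that, apart from a term $\log 2m$, only the departure of the covariates from spherical symmetry has to be paid for. Nothing is assumed about the responses.

Section 2 contains the results, some examples and a consequence for the breakdown point. The proofs are in Section 3. Sections 3.1 and 3.2 reduce the problem to finitely many directions that sum to zero. Section 3.3 shows that a random subspace of logarithmic dimension is likely to meet a given small set. This is the main tool for the proof of Theorem 2.2 in Section 3.4. The upper bounds are proved in Section 3.5.

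## 2. Bounds for the maximal depth

### 2.1. Preliminaries

Let $P$ be the law of a random element $(X,Y)$ of $\mathbb R^k\times\mathbb R^m$. An intercept, if present, is one of the coordinates of $X$. Fits $\Theta$ and directions $U$ are $k\times m$ matrices, with inner product $U\cdot V=\operatorname{tr}(U^{\mathrm T}V)$ and the corresponding norm. Put

$$h(\Theta,U)=\mathbb P\big[X^{\mathrm T}U(Y-\Theta^{\mathrm T}X)\le 0\big].$$

The tangent depth of Mizera (2002) and its supremum are

$$d(\Theta,P)=\inf_U h(\Theta,U),\qquad d^*(P)=\sup_\Theta d(\Theta,P).$$

Allowing $U=0$ does not change the infimum. The depth of Bern and Eppstein uses only directions of rank one, so our lower bounds apply to it as well. We write $\Delta(X)=\sup_{u\ne0}\mathbb P[u^{\mathrm T}X=0]$.

The letters $c$ and $C$, possibly with subscripts, denote positive absolute constants. The standard Gaussian measure is denoted by $\gamma$.

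### 2.2. Centerpoints for all designs

**THEOREM 2.1.** *For every probability $P$ on $\mathbb R^k\times\mathbb R^m$, there is a fit $\Theta^*$ such that*

$$d(\Theta^*,P)=d^*(P)\ge\frac1{km+1}.$$

Mizera (2002) proved this when $m=1$ and when $\Delta(X)<1/(km+1)$.

### 2.3. The effective number of covariates

For a random vector $W$ in $\mathbb R^n$, let $D(W)$ be the relative entropy of the law of the line $\mathbb RW$ with respect to the uniform law on lines through the origin. Set $D(W)=\infty$ if $\mathbb P[W=0]>0$. The *effective number of covariates* is

$$\kappa(X)=\min\Big\{k,\ \inf_T\big(\dim\ker T+D(TX)\big)\Big\},$$

where $T$ runs over the linear maps of $\mathbb R^k$ onto $\mathbb R^n$, $1\le n\le k$.

**THEOREM 2.2.** *There is an absolute constant $c>0$ such that, for all $k$ and $m$ and every probability $P$ on $\mathbb R^k\times\mathbb R^m$,*

$$d^*(P)\ge\frac{c}{m\,(\kappa(X)+\log 2m)}.\tag{1}$$

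The constant given by our proof is very small. Thus (1) improves on Theorem 2.1 in order of magnitude, when $k$ is large compared with $\kappa(X)+\log 2m$.

**EXAMPLE 1** (Elliptical covariates). Let $X=(1,W)$, where $W$ is elliptical with center $w_0$, nonsingular scatter matrix $\Sigma$ and no atom at $w_0$. The map $T(t,w)=\Sigma^{-1/2}(w-tw_0)$ shows that $\kappa(X)\le1$. The maximal depth is therefore at least a constant multiple of $1/(m\log 2m)$. If $q$ arbitrary covariates are added, dependent on $W$ in any way, then $\kappa(X)\le q+1$.

**EXAMPLE 2** (Selection and noise). Let $X=(1,W)$. Relative entropy does not increase under mappings, so $\kappa(X)-1$ is at most the relative entropy of $W$ with respect to any nondegenerate Gaussian law. If $W$ is such a Gaussian vector conditioned on an event of probability $\varepsilon$, this gives $\kappa(X)\le1+\log(1/\varepsilon)$. If $W=W_0+\sigma g$, with $g$ standard Gaussian and independent of $W_0$, convexity of relative entropy gives $\kappa(X)\le 1+\mathbb E\|W_0\|^2/(2\sigma^2)$.

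For one response and Gaussian covariates, a bound free of $k$ can also be obtained from the first-order conditions for least absolute deviations. The substance of Theorem 2.2 is that it covers several responses, with nearly linear dependence on $m$, and that the entropy enters only linearly.

### 2.4. Accuracy of the bound

**THEOREM 2.3.** (i) *For every law of $X$ with $\Delta(X)=0$ and every $m$, there is a joint law $P$ with $d^*(P)\le1/m$.*

(ii) *There is an absolute constant $C$ such that, if $k\ge2$ and $m\ge k^{Ck}$, there is a law $P$ with $X$ standard Gaussian in $\mathbb R^k$ and $d^*(P)\le5/(km)$.*

By part (i), the bound (1) is accurate up to a factor of order $\log 2m$ for every design with $\Delta(X)=0$ and bounded $\kappa(X)$. By part (ii), the logarithm cannot be deleted. Indeed, taking $k$ of order $\log m/\log\log m$ gives, for all large $m$, a law with

$$\kappa(X)=0\qquad\text{and}\qquad d^*(P)\le\frac{C\log\log m}{m\log m}.$$

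We have not closed the remaining gap of $\log\log m$.

### 2.5. Breakdown

Suppose that $\Delta(X)=0$. The direction $U=-\Theta$ shows that $d(\Theta,P)\to0$ as $\|\Theta\|\to\infty$. We now argue as in Mizera (2002, Section 4). If $\tilde P$ is within total variation distance $\varepsilon$ of $P$, every deepest fit for $\tilde P$ has depth at least $d^*(P)-2\varepsilon$ with respect to $P$. Hence the breakdown point of the maximum depth estimator is at least half the right-hand side of (1), whether or not a linear model holds.

## 3. Mathematical details

### 3.1. Diverging sequences of fits

The first proposition plays the role that Theorem 5.25 of Mizera (2002) plays for one response.

**PROPOSITION 3.1.** *Every sequence of fits has a subsequence $\Theta_\nu$ for which there are a fit $\Theta^*$ and matrices $V_\nu$ such that*

$$\limsup_{\nu\to\infty}h(\Theta_\nu,U-V_\nu)\le h(\Theta^*,U)\quad\text{for all }U.\tag{2}$$

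*Moreover, either $\Theta_\nu$ converges, or $(U-V_\nu)\cdot\Theta_\nu\to-\infty$ for all $U$.*

PROOF. For any subsequence, the set $H$ of those $x$ for which $\Theta_\nu^{\mathrm T}x$ converges is a linear subspace. Choose a subsequence maximizing $\dim H$. Then $\|\Theta_\nu^{\mathrm T}x\|\to\infty$ for each $x\notin H$, since otherwise a further subsequence would enlarge $H$.

Let $\Pi$ be the orthogonal projection onto $H$. The matrices $\Pi\Theta_\nu$ converge to some $\Theta^*$. Put $V_\nu=\Theta_\nu-\Pi\Theta_\nu$ and consider

$$x^{\mathrm T}(U-V_\nu)(y-\Theta_\nu^{\mathrm T}x)=(U^{\mathrm T}x-V_\nu^{\mathrm T}x)^{\mathrm T}\big(y-(\Pi\Theta_\nu)^{\mathrm T}x-V_\nu^{\mathrm T}x\big).$$

For $x\in H$ we have $V_\nu^{\mathrm T}x=0$, so this expression tends to $x^{\mathrm T}U(y-\Theta^{*\mathrm T}x)$. For $x\notin H$ we have $\|V_\nu^{\mathrm T}x\|\to\infty$, so it tends to $+\infty$. Fatou's lemma gives (2).

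If $H=\mathbb R^k$, then $\Theta_\nu$ converges. Otherwise $\|V_\nu\|\to\infty$, and

$$(U-V_\nu)\cdot\Theta_\nu=U\cdot\Pi\Theta_\nu+U\cdot V_\nu-\|V_\nu\|^2\to-\infty.\qquad\square$$

### 3.2. Balanced directions

The fixed-point step below is that of Browder (1968). On a compact set, its combination with Carathéodory's theorem parallels Greenberg's (1979) theorem on majority equilibria.

**PROPOSITION 3.2.** *If $\alpha>d^*(P)$, there are a fit $\Theta$ and directions $U_1,\dots,U_N$, with $1\le N\le km+1$, such that*

$$\sum_{j=1}^N U_j=0\qquad\text{and}\qquad h(\Theta,U_j)<\alpha\ \text{ for all }j.\tag{3}$$

PROOF. Let $B_\nu$ be the closed ball of radius $\nu$ about the zero matrix. We claim that some ball $B=B_\nu$ has the following property: for every $\Theta\in B$ there is $\Theta'\in B$ with $h(\Theta,\Theta'-\Theta)<\alpha$.

Suppose not. The function $h$ is invariant under positive scaling of the direction. Hence there are $\Theta_\nu\in B_\nu$ such that $h(\Theta_\nu,W)\ge\alpha$ whenever $\Theta_\nu+\varepsilon W\in B_\nu$ for some $\varepsilon>0$. Apply Proposition 3.1 and fix $U$. For large $\nu$ in the subsequence, either $\Theta_\nu$ is interior to $B_\nu$ or $(U-V_\nu)\cdot\Theta_\nu<0$. In both cases we may take $W=U-V_\nu$. Now (2) gives $d(\Theta^*,P)\ge\alpha$, a contradiction.

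By Fatou's lemma, the sets $\{\Theta\in B:h(\Theta,\Theta'-\Theta)<\alpha\}$, $\Theta'\in B$, are relatively open. By the claim they cover $B$. Take a finite subcover, indexed by points $\Theta_i'$, and a subordinate partition of unity $\psi_i$. Brouwer's theorem gives $\Theta\in B$ with $\Theta=\sum_i\psi_i(\Theta)\Theta_i'$.

Thus $0$ is a convex combination of directions $U$ with $h(\Theta,U)<\alpha$. By Carathéodory's theorem, at most $km+1$ of them are needed. Absorbing the positive coefficients into the directions gives (3). $\square$

PROOF OF THEOREM 2.1. Apply Proposition 3.1 to a sequence with $d(\Theta_\nu,P)\to d^*(P)$. Then (2) shows that $d(\Theta^*,P)=d^*(P)$.

Next, let $\alpha>d^*(P)$ and take directions as in (3). The variables $X^{\mathrm T}U_j(Y-\Theta^{\mathrm T}X)$ sum to zero, so at least one of them is always nonpositive. Hence $1\le\sum_jh(\Theta,U_j)<(km+1)\alpha$. Let $\alpha$ decrease to $d^*(P)$. $\square$

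### 3.3. Random subspaces meet small sets

Klartag and Regev (2011) studied how accurately a random subspace samples a subset of the sphere. We only need the subspace to meet the set, but its dimension must be logarithmic in the inverse measure of the set. We obtain this from a Gaussian growth lemma, in the spirit of the covering argument of Krylov and Safonov (1980).

Let $g$ be standard Gaussian in $\mathbb R^n$, and let

$$Q_sf(x)=\mathbb Ef\big(e^{-s}x+\sqrt{1-e^{-2s}}\,g\big)$$

be the Ornstein–Uhlenbeck semigroup. We use three facts, none of which depends on $n$. The norms are those of $L^2(\gamma)$.

(a) $\|\sup_{s>0}|Q_sf|\|\le C_0\|f\|$. This is the maximal theorem of Stein (1970, Chapter III).

(b) $\int_0^\infty s\|\partial_sQ_sf\|^2ds\le\frac14\|f\|^2$. This follows from the Hermite expansion, since $\int_0^\infty sj^2e^{-2js}ds=\frac14$ for $j\ge1$.

(c) Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. Then, for Borel sets $E$ and $F$,

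$$\mathbb P[g\in E,\ g'\in F]\ge\big(\gamma(E)\gamma(F)\big)^{1/(1-\rho)}.$$

This is the reverse hypercontractive inequality of Borell (1982), applied to indicators.

Put $c_0=2^{-31}$. For an open set $A\subseteq\mathbb R^n$, define

$$A^+=\Big\{x:\sup_{s>0}Q_s1_A(x)>c_0\Big\}.$$

This is an open set containing $A$.

**PROPOSITION 3.3.** *There is an absolute constant $c_1>0$ such that $\gamma(A^+)\ge(1+c_1)\gamma(A)$ for every open set $A$ with $\gamma(A)\le\frac12$.*

PROOF. Write $u(s,x)=Q_s1_A(x)$, which is smooth for $s>0$. Let $A'$ be the set of those $x\in A$ for which

$$\int_0^\infty s\,(\partial_su(s,x))^2ds\le\tfrac12.$$

By (b) and Markov's inequality, $\gamma(A')\ge\gamma(A)/2$.

Fix $x\in A'$. The function $u(s,x)$ tends to $1$ as $s\to0$ and to $\gamma(A)$ as $s\to\infty$. We can therefore choose $s$ with $u(s,x)=\frac34$. By the Cauchy–Schwarz inequality,

$$u(3s/2,x)\ge\tfrac34-\big(\tfrac12\log\tfrac32\big)^{1/2}\ge\tfrac14.$$

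With independent standard Gaussian vectors $g$ and $\tilde g$, put

$$z=e^{-s}x+\sqrt{1-e^{-2s}}\,g,\qquad z'=e^{-s/2}z+\sqrt{1-e^{-s}}\,\tilde g.$$

Then $z'=e^{-3s/2}x+\sqrt{1-e^{-3s}}\,g'$, where $g,g'$ are as in (c) with

$$\rho^2=\frac{e^{2s}-1}{e^{3s}-1}\le\frac23.$$

In particular, $1/(1-\rho)\le6$. We have $\mathbb P[z'\in A]=u(3s/2,x)\ge\frac14$. Conditioning on $z$ and using the definition of $A^+$, we also have

$$\mathbb P[z\notin A^+,\ z'\in A]\le c_0.$$

If $\mathbb P[z\notin A^+]$ were at least $\frac18$, then (c) would bound the left-hand side below by $32^{-6}>c_0$. Hence $\mathbb P[z\notin A^+]<\frac18$. Since $\mathbb P[z\notin A]=\frac14$, it follows that $Q_s1_{A^+\setminus A}(x)\ge\frac18$.

This holds for each $x\in A'$, with $s$ depending on $x$. By (a),

$$\gamma(A)/2\le\gamma(A')\le64\,C_0^2\,\gamma(A^+\setminus A).\qquad\square$$

**PROPOSITION 3.4.** *For every $\Lambda\ge1$ there is an integer $K\le C_1(1+\log\Lambda)$ with the following property. If $G$ is the span of $K$ independent standard Gaussian vectors in $\mathbb R^n$, then for every open $A\subseteq\mathbb R^n$,*

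$$\mathbb P[G\cap A\ne\varnothing]\ge\tfrac14\min\{1,\Lambda\gamma(A)\}.$$

PROOF. Put $A_0=A$, $A_{i+1}=A_i^+$ and $r=\lceil\log\Lambda/\log(1+c_1)\rceil$. By Proposition 3.3,

$$\gamma(A_r)\ge\min\{\tfrac12,\Lambda\gamma(A)\}.$$

Reveal independent Gaussian vectors $g_1,g_2,\dots$ one at a time. If $g_1\in A_r$, start at the point $z=g_1$, on level $r$.

Suppose that we are at $z\in A_i$, on level $i\ge1$. Let $s$ be the first positive rational, in a fixed enumeration, such that $Q_s1_{A_{i-1}}(z)>c_0$. Reveal the next vector $g$. If $e^{-s}z+\sqrt{1-e^{-2s}}\,g$ lies in $A_{i-1}$, move to that point and to level $i-1$. Otherwise stay at $z$.

The current point always lies in the span of the revealed vectors, and each attempt succeeds with conditional probability greater than $c_0$. Given $g_1\in A_r$, the expected number of attempts needed to reach level $0$ is thus at most $r/c_0$. By Markov's inequality, $2r/c_0$ attempts suffice with conditional probability at least $\frac12$. Take $K=1+2r/c_0$. $\square$

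### 3.4. Sensitivities

Fix directions $U_1,\dots,U_N$ and a linear map $T$ of $\mathbb R^k$ onto $\mathbb R^n$, and put $q=\dim\ker T$. For a subspace $G\subseteq\mathbb R^n$, define

$$E(G)=\big\{(U_1\cdot M,\dots,U_N\cdot M):M\text{ is a }k\times m\text{ matrix with columns in }T^{-1}G\big\},$$

$$L_j(G)=\max\{|\xi_j|:\xi\in E(G),\ \|\xi\|_1\le1\}.$$

The numbers $L_j(G)$ are sensitivities in the sense of Langberg and Schulman (2010), and the bound on their sum below is standard. They increase with $G$.

**PROPOSITION 3.5.** *For every subspace $G$,*

$$\sum_{j=1}^NL_j(G)\le m(q+\dim G).$$

*Moreover, $L_j(\operatorname{span}(w_1,\dots,w_K))$ is a lower semicontinuous function of $(w_1,\dots,w_K)$.*

PROOF. The dimension $e$ of $E(G)$ is at most $m(q+\dim G)$, and we may assume that $e\ge1$. Choose a basis $\xi^1,\dots,\xi^e$ of $E(G)$ spanning maximal volume subject to $\|\xi^i\|_1\le1$, that is, an Auerbach basis. By Cramer's rule, every $\xi\in E(G)$ with $\|\xi\|_1\le1$ has coefficients in $[-1,1]$ in this basis. Hence $L_j(G)\le\sum_i|\xi^i_j|$, and summing over $j$ gives the bound.

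Let $S$ be a right inverse of $T$. When $G$ is the span of the $w_i$, the matrices in the definition of $E(G)$ are those of the form $M_0+\sum_iSw_iv_i^{\mathrm T}$, with $TM_0=0$ and $v_i\in\mathbb R^m$. For fixed $M_0$ and $v_i$, the ratio $|\xi_j|/\|\xi\|_1$, read as $0$ when $\xi=0$, is lower semicontinuous in the $w_i$. The function $L_j$ is the supremum of these ratios. $\square$

PROOF OF THEOREM 2.2. When $\kappa(X)=k$, the assertion follows from Theorem 2.1. It is therefore enough to fix $T$ with $D=D(TX)<\infty$ and to prove (1) with $q+D$ in place of $\kappa(X)$.

Suppose that $d^*(P)<\alpha\le\frac14$. Take $\Theta$ and $U_1,\dots,U_N$ as in (3), and put

$$W=TX,\qquad\xi_j=X^{\mathrm T}U_j(Y-\Theta^{\mathrm T}X)=U_j\cdot X(Y-\Theta^{\mathrm T}X)^{\mathrm T}.$$

Then $\xi\in E(\mathbb RW)$, $\sum_j\xi_j=0$ and $\mathbb P[\xi_j\le0]<\alpha$. The negative coordinates of $\xi$ carry half of its $\ell_1$ norm. Therefore

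$$\sum_jL_j(\mathbb RW)\,1[\xi_j\le0]\ge\tfrac12\qquad\text{whenever }\xi\ne0.\tag{4}$$

Let $\varphi$ be the density of the line $\mathbb RW$ with respect to the uniform law. Since $t\log t\ge-1$, we have $\mathbb E(\log\varphi(\mathbb RW))_+\le D+1$. Also $\mathbb P[\xi=0]<\alpha\le\frac14$. By Markov's inequality, the event

$$\Omega=\{\xi\ne0,\ \varphi(\mathbb RW)\le e^{2D+2}\}$$

has probability at least $\frac14$.

Let $G$ be the random subspace of Proposition 3.4 with $\Lambda=e^{2D+2}/\alpha$. For $t>0$, the set $A_{j,t}=\{w:L_j(\mathbb Rw)>t\}$ is open by Proposition 3.5, and it is invariant under nonzero scalings. If $G$ meets $A_{j,t}$, then $L_j(G)>t$. Consequently,

$$\mathbb P[W\in A_{j,t},\ \xi_j\le0,\ \Omega]\le\min\{\alpha,e^{2D+2}\gamma(A_{j,t})\}\le4\alpha\,\mathbb P[L_j(G)>t].$$

Integrate over $t$ and sum over $j$. By (4) and Proposition 3.5,

$$\tfrac18\le4\alpha\,\mathbb E\sum_jL_j(G)\le4\alpha m(q+K).$$

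Inserting the bound on $K$, we find that every $\alpha$ with $d^*(P)<\alpha\le\frac14$ satisfies

$$1\le C_2\,\alpha m\big(q+D+\log(1/\alpha)\big).\tag{5}$$

Finally, put $b=q+D+\log 2m$ and $\alpha=c/(mb)$. Then $b\ge\log2$ and $\log(1/\alpha)\le\log(1/c)+2b$. For $c<1$, the right-hand side of (5) is thus at most

$$C_2\,c\,\Big(3+\frac{\log(1/c)}{\log2}\Big).$$

For a sufficiently small absolute constant $c$, this is less than $1$, and also $\alpha\le\frac14$. Hence $d^*(P)\ge c/(mb)$. $\square$

### 3.5. Distributions without deep fits

Multiplying $X$ and $Y$ by the same nonzero random scalar does not change depth. We may therefore construct our examples with $X$ in the halfspace $\{x_1>0\}$.

Suppose that $\Delta(X)=0$ and that $P$ is carried by a Borel set $\mathsf Z\subseteq\{x_1>0\}\times\{0,1\}^m$. Fix a fit $\Theta$ with columns $\theta_1,\dots,\theta_m$. Remove from $\mathsf Z$ the null set on which $\theta_r^{\mathrm T}x=0$ for some nonzero column $\theta_r$.

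A *certificate* is a finitely supported probability $\pi$ on the remaining set such that $\int x(y-\Theta^{\mathrm T}x)^{\mathrm T}d\pi=0$. With $S_\pi=\int xx^{\mathrm T}d\pi$, this condition reads

$$S_\pi\theta_r=\int_{\{y_r=1\}}x\,d\pi,\qquad r=1,\dots,m.\tag{6}$$

We say that $\pi$ *charges* a set if it gives the set positive mass.

**PROPOSITION 3.6.** (i) *If every certificate charges a Borel set $E$, then $d(\Theta,P)\le P(E)$. In particular, $d(\Theta,P)=0$ if there is no certificate.*

(ii) *A certificate charges $\{y_r=1\}$ if and only if $\theta_r\ne0$.*

PROOF. (i) Let $\mathcal G$ be the convex hull of the matrices $x(y-\Theta^{\mathrm T}x)^{\mathrm T}$ with $(x,y)\in\mathsf Z\setminus E$. By assumption, $0\notin\mathcal G$. Choose $U_1\ne0$ with $U_1\cdot M\ge0$ on $\mathcal G$. Repeat this inside $U_1^\perp$ with the set $\mathcal G\cap U_1^\perp$, and continue in the same way.

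We obtain an orthogonal basis $U_1,\dots,U_{km}$ such that, for each $M\in\mathcal G$, the first nonzero product $U_i\cdot M$ is positive. So for each $M\in\mathcal G$ we have $(\sum_i\varepsilon^iU_i)\cdot M>0$ for all small $\varepsilon>0$. Dominated convergence gives the assertion.

(ii) If $\theta_r=0$, the right-hand side of (6) vanishes. Since $x_1>0$, this forces $\pi\{y_r=1\}=0$. If $\theta_r\ne0$, then $\theta_r^{\mathrm T}S_\pi\theta_r>0$, so the right-hand side of (6) is not zero. $\square$

PROOF OF THEOREM 2.3(i). After multiplication by $\operatorname{sgn}X_1$, we may assume that $X_1>0$. Let $Y$ be uniform on the $m$ coordinate vectors and independent of $X$. If a fit has certificates, then by Proposition 3.6(ii) they all charge a common set $\{y_r=1\}$. This set has probability $1/m$, and Proposition 3.6(i) applies. $\square$

PROOF OF THEOREM 2.3(ii). It suffices to let $X$ have the uniform law $\mu$ on the hemisphere $\{\|x\|=1,\ x_1>0\}$. Multiplying $(X,Y)$ by an independent random sign and an independent $\chi_k$ variable then makes $X$ Gaussian.

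*The construction.* Let $\delta=c_2k^{-5}$, where $c_2$ is a sufficiently small absolute constant. Up to a null set, partition the hemisphere into $n\le(5/\delta)^k$ Borel *patches* of positive measure and diameter at most $\delta$. Put $m'=\lfloor m/4\rfloor$. If the constant $C$ in the theorem is large enough, then $m'\ge n$ and $m'\ge m/5$.

Call a $k$-tuple of patches a *frame* if there is an orthonormal basis whose $i$th vector lies in the $i$th patch, for each $i$. Take a Haar random orthonormal basis and change the signs of its vectors so that they lie in the hemisphere. Each vector then has law $\mu$. Hence the vector of the $\mu$-masses of the patches is a convex combination of uniform distributions on frames. By Carathéodory's theorem, $n$ frames suffice. Splitting their weights, we obtain a list of at most $n+m'$ frames, with repetitions, each of weight at most $1/m'$.

Draw an entry of this list according to the weights, then one of its $k$ patches uniformly, and then $X$ uniformly in that patch. Thus $X$ has law $\mu$. Independently, draw a *color* uniformly from $\{1,\dots,m'\}$. Let $Y$ consist of the indicator vectors of the patch, the list entry and the color. This uses at most $2n+2m'\le m$ coordinates, and the others are set to zero. Let $\mathsf Z$ be the set of possible values of $(X,Y)$.

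Fix $\Theta$. We show that $d(\Theta,P)\le1/(km')$, which proves the theorem. We may assume that there is a certificate $\pi$. By Proposition 3.6(ii), all certificates charge the same patches, the same list entries and the same colors. Let $Z$ be the union of the charged patches.

If $\mu(Z)\le1/k$, choose a charged color. Every certificate charges the event that $X\in Z$ and that this color is drawn. This event has probability at most $1/(km')$, and we are done. From now on, assume that $\mu(Z)>1/k$.

*All certificates have nearly proportional second moments.* Let $\theta$ be the column of $\Theta$ belonging to a charged patch. By (6), $S_\pi\theta$ is a positive multiple of a convex combination of points of that patch. Its normalization $v$ is therefore within $2\delta$ of every point of the patch.

If $S_\pi$ were singular, $Z$ would thus lie in a slab $\{|u^{\mathrm T}x|\le2\delta\}$ with $\|u\|=1$. Such a slab has measure at most $2\delta\sqrt k<1/k$. Hence $S_\pi$ is invertible.

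Let $\pi'$ be any certificate, and let $M$ be the positive multiple of $S_{\pi'}S_\pi^{-1}$ with operator norm $1$. For $v$ as above, $Mv$ is a positive multiple of $S_{\pi'}\theta$, whose normalization is also within $2\delta$ of every point of the patch. It follows that

$$\operatorname{dist}(Mx,\mathbb Rx)\le4\delta\qquad\text{for all }x\in Z.\tag{7}$$

Choose $\lambda\in\mathbb R$ minimizing the operator norm $\varepsilon=\|M-\lambda I\|_{\mathrm{op}}$. Some entry of $M-M_{11}I$ has absolute value at least $\varepsilon/k$. Hence, for some $i\ne j$, the quadratic form

$$p(x)=x_j(Mx)_i-x_i(Mx)_j$$

has a coefficient, namely $M_{ij}$ or $M_{ii}-M_{jj}$, of absolute value at least $\varepsilon/k$. Thus $\|p\|_{L^2(\gamma)}\ge\varepsilon/k$.

By (7), $|p|\le4\delta$ on $Z\cup(-Z)$. A standard Gaussian vector satisfies $\|g\|^2\le2k$ with probability at least $\frac12$, independently of its direction. Therefore

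$$\gamma\{|p|\le8k\delta\}\ge\frac1{2k}.$$

The inequality of Carbery and Wright (2001), for polynomials of degree two, states that $\gamma\{|p|\le t\}\le C_3(t/\|p\|_{L^2(\gamma)})^{1/2}$. We conclude that $\varepsilon\le32C_3^2k^4\delta$. For small $c_2$, this gives

$$\varepsilon\le\frac1{8k},\qquad|\lambda|\ge1-\varepsilon.\tag{8}$$

*A small event charged by every certificate.* Fix a charged list entry. Let $\theta$ now be its column, and let $f_1,\dots,f_k$ be an orthonormal basis belonging to its frame. Put $w=S_\pi\theta\ne0$, and choose $i$ with $|f_i^{\mathrm T}w|\ge\|w\|/\sqrt k$. Let $E$ be the event that this entry and its $i$th patch are drawn. Then $P(E)\le1/(km')$.

Suppose that a certificate $\pi'$ does not charge $E$, and define $M$ as above. By (6), $Mw$ is a positive multiple of a convex combination of points from the other $k-1$ patches of the frame. This combination is within $\delta$ of a convex combination of the $f_j$, $j\ne i$. So its norm is at least $1/(2\sqrt k)$, and its inner product with $f_i$ is at most $\delta$ in absolute value. Hence

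$$|f_i^{\mathrm T}Mw|\le2\sqrt k\,\delta\,\|w\|.$$

On the other hand, (8) gives

$$|f_i^{\mathrm T}Mw|\ge\Big(\frac{1-\varepsilon}{\sqrt k}-\varepsilon\Big)\|w\|\ge\frac{\|w\|}{2\sqrt k}.$$

These inequalities contradict each other, because $\delta<1/(4k)$. So every certificate charges $E$, and Proposition 3.6(i) gives $d(\Theta,P)\le1/(km')\le5/(km)$. $\square$
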